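# Sharp evaluation bounds for deterministic methods for split fixed point problems with quasi-φ-nonexpansive mappings in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L:E_1\to E_2$ be a linear contraction and $U$ a quasi-$\varphi$-nonexpansive mapping on an infinite-dimensional space $E_2=L_p$, $1<p<\infty$. We ask how many evaluations a deterministic method needs to find a point $x$ of the unit ball with $\|Lx-ULx\|\le\varepsilon$, given that the ball contains an exact solution. For every infinite-dimensional Banach space $E_1$, order $\varepsilon^{-\max\{p,\,1+2/p\}}$ applications of $L$ and $L^*$ are necessary in the worst case, whatever finite budget is allowed for $U$. Order $\varepsilon^{-\max\{p,2\}}$ evaluations of $U$ are also necessary. Both bounds are attained simultaneously when $E_1$ is 2-uniformly convex and, for $p<2$, a UMD space. In particular, the Hilbert space rate $\varepsilon^{-2}$ is possible only for $p=2$. We also give a smooth, strictly convex, and reflexive range space for which no finite budget suffices when $\varepsilon<1/32$.

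**Key words:** Split fixed point problem, split equilibrium problem, quasi-$\varphi$-nonexpansive mapping, lower bound, oracle complexity, UMD space

## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces and let $L:E_1\to E_2$ be a bounded linear operator with adjoint $L^*$. Given closed convex sets $C\subset E_1$ and $Q\subset E_2$, the split feasibility problem of Censor and Elfving [3] asks for $x\in C$ with $Lx\in Q$. In Euclidean spaces, Byrne [2] solved it by the CQ algorithm
$$x^{k+1}=P_C\big(x^k+\mu L^*(P_Q-I)Lx^k\big).$$
Censor and Segal [4] replaced the sets by fixed point sets, so that the second constraint reads $Lx\in F(U)$ for a mapping $U$.

In Banach spaces, with duality mappings $J$ and Lyapunov functional $\varphi$, the CQ step becomes
$$w=J^{-1}\big(Jv+\mu L^*J(U-I)Lv\big). \tag{1.1}$$
Its analysis rests on an estimate of the form
$$\varphi(x^*,w)\le\varphi(x^*,v)-c\|Lv-ULv\|^2\quad\text{whenever } Lx^*\in F(U). \tag{1.2}$$
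Schöpfer et al. [19] studied such steps for metric projections, and Takahashi [20] introduced the wider class of demimetric mappings. For these mappings, (1.2) holds for small $\mu$ when $E_1$ is a Hilbert space, whatever the smooth space $E_2$ is. Summing (1.2) then gives residual $\varepsilon$ within $O(\varepsilon^{-2})$ steps.

In 2020, Oyewole et al. [15] applied (1.1) to a split generalized mixed equilibrium problem. Their mapping is $U=SK_r$, where $S:Q\to Q$ is quasi-$\varphi$-nonexpansive and $K_r$ is the resolvent of a monotone equilibrium problem on $Q$. This $U$ is again quasi-$\varphi$-nonexpansive. They take $E_1$ to be 2-uniformly convex and uniformly smooth, and in the proof of their Lemma 3.4 they assert (1.2) for every smooth, strictly convex, and reflexive $E_2$. This would make the cost of the split constraint independent of the geometry of $E_2$. The assertion fails (Example 4.1). It is therefore natural to ask whether another step can restore it, and what the best possible rate is.

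Lower bounds valid for all methods go back to Nemirovsky and Yudin [14] and, for linear equations, to Nemirovsky [13]. For one nonexpansive mapping, Park and Ryu [16] found the exact complexity in Hilbert space, and Diakonikolas et al. [6] proved lower bounds in finite-dimensional $\ell_p$ spaces. Lower bounds that combine the difficulty of a linear operator with that of an objective function are known in distributed and composite optimization [18, 23]. Convergence rates in a Bregman projection framework for split feasibility appear in [5]. We know of no earlier lower bound for split problems with quasi-$\varphi$-nonexpansive mappings that reflects the geometry of the range space.

In this paper, we find the optimal worst-case cost of deterministic methods for the constraint $Lx\in F(U)$ when $E_2=L_p$ and both spaces are infinite-dimensional. It is of order
$$\varepsilon^{-\max\{p,\,1+2/p\}}\ \text{ calls to }L,L^*\qquad\text{and}\qquad \varepsilon^{-\max\{p,2\}}\ \text{ calls to }U.$$
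The lower bounds need no further assumption on $E_1$. They already hold for $U=SK_r$ with zero bifunctions, compact $Q$, and continuous $S$. The matching upper bounds require $E_1$ to be 2-uniformly convex and, if $p<2$, UMD. These conditions cover Hilbert spaces and $L_r$ with $1<r\le2$. For $p<2$, the linear operator must thus be applied polynomially more often than the nonlinear mapping needs to be evaluated.

## 2. Preliminaries

We write $B_E$ for the closed unit ball of $E$ and $p'=p/(p-1)$. From now on, $c$ and $C$ denote positive constants that depend only on the spaces.

Let $E$ be smooth, strictly convex, and reflexive, with normalized duality mapping $J$. The Lyapunov functional is
$$\varphi(z,y)=\|z\|^2-2\langle z,Jy\rangle+\|y\|^2 .$$
It vanishes only when $z=y$, and
$$(\|z\|-\|y\|)^2\le\varphi(z,y)\le(\|z\|+\|y\|)^2. \tag{2.1}$$
A mapping $U$ is *quasi-$\varphi$-nonexpansive* if $F(U)\ne\emptyset$ and $\varphi(z,Uy)\le\varphi(z,y)$ for all $z\in F(U)$ and all $y$ in its domain. For a nonempty closed convex set $Q$, the generalized projection $\Pi_Qy$ is the minimizer of $\varphi(\cdot,y)$ on $Q$. It equals $K_r$ when the equilibrium data are zero.

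A space $Y$ is *UMD* with constant $\beta$ if
$$\mathbb E\Big\|\sum_t\sigma_td_t\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_td_t\Big\|^2$$
for all finite $Y$-valued martingale difference sequences $(d_t)$ and all signs $\sigma_t$. UMD spaces are reflexive. The class contains Hilbert spaces and $L_p$ for $1<p<\infty$, and it is closed under finite products [10].

We say that $\ell_p$ is *finitely representable* in $E$ if every $\ell_p^k$ embeds in $E$ with distortion arbitrarily close to 1. This holds for every infinite-dimensional $L_p$ space.

**Lemma 2.1** [1] *For $z\in Q$, we have $z=\Pi_Qy$ if and only if $\langle u-z,Jy-Jz\rangle\le0$ for all $u\in Q$. Moreover, $\varphi(u,\Pi_Qy)\le\varphi(u,y)$ for all $u\in Q$.*

**Lemma 2.2** [1, 22] *(i) If $E$ is 2-uniformly convex, then*
$$\tfrac12\big(\|x\|^2+\|x'\|^2\big)-\big\|\tfrac12(x+x')\big\|^2\ge c\|x-x'\|^2\qquad(x,x'\in E).$$
*(ii) If $1<p<\infty$ and $y,z\in3B_{L_p}$, then*
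$$c\|z-y\|^{\max\{p,2\}}\le\varphi(z,y)\le C\|z-y\|^{\min\{p,2\}}.$$

The next lemma is Dvoretzky's theorem, applied in $E_1^*$ for (i) and in $\ell_p$ for (ii).

**Lemma 2.3** [7] *Let $d\ge1$.*

*(i) If $E_1$ is infinite-dimensional, there is a linear map $A:E_1\to\ell_2^d$ with $\|A\|\le1$ such that $A(B_{E_1})$ contains the open ball of radius $1/2$.*

*(ii) If $\ell_p$ is finitely representable in $E_2$, then $\ell_2^d\oplus_p\ell_2^d$ embeds in $E_2$ with distortion arbitrarily close to 1.*

**Lemma 2.4** [8] *Let $(F_\omega)$ be a family of real-valued, convex, lower semicontinuous functions on a nonempty compact convex subset of a Hausdorff topological vector space. If each finite convex combination of the $F_\omega$ is nonpositive at some point, then all the $F_\omega$ are nonpositive at a common point.*

**Lemma 2.5** *Let $1<p<2$ and $G(y,z)=\frac12(\|y\|^p+\|z\|^p)-\|\frac12(y+z)\|^p$. There is $C_0>0$ such that*
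$$\varphi(z,u)\le C_0\big(G(y,z)+\|y-u\|^p\big)\qquad(y,z,u\in B_{L_p}).$$
*In particular, $\|y-z\|^2\le C\,G(y,z)$ on $B_{L_p}$.*

**Proof** Put $V(a)=|a|^{p/2}\operatorname{sgn}a$ and $\operatorname{dist}(y,z)=\|V(y)-V(z)\|_{L_2}$. Consider the three scalar functions
$$\tfrac12(|a|^p+|b|^p)-\big|\tfrac{a+b}2\big|^p,\qquad \psi(a,b)=|a|^p+(p-1)|b|^p-pa|b|^{p-1}\operatorname{sgn}b,\qquad (V(a)-V(b))^2 .$$
They are continuous, positively homogeneous of degree $p$, and positive off the diagonal. Near a nonzero diagonal point, each has exact order $(a-b)^2$. By compactness of the unit circle, they are comparable. Hence
$$\operatorname{dist}(y,z)^2\le C\,G(y,z),\qquad \int\psi(z,u)\le C\operatorname{dist}(z,u)^2 .$$
Since $V$ is Hölder continuous of order $p/2$, we also have $\operatorname{dist}(y,u)^2\le C\|y-u\|^p$.

Using $Ju=\|u\|^{2-p}|u|^{p-1}\operatorname{sgn}u$ and then Young's inequality, we obtain
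$$\begin{aligned}\varphi(z,u)&=\|z\|^2+\|u\|^2-\tfrac2p\|u\|^{2-p}\Big(\|z\|^p+(p-1)\|u\|^p-\int\psi(z,u)\Big)\\&\le(\|z\|-\|u\|)^2+\tfrac2p\int\psi(z,u).\end{aligned}$$
On the unit ball,
$$\big|\|z\|-\|u\|\big|\le\tfrac2p\big|\|z\|^{p/2}-\|u\|^{p/2}\big|\le\tfrac2p\operatorname{dist}(z,u).$$
Thus $\varphi(z,u)\le C\operatorname{dist}(z,u)^2$, and the triangle inequality for $\operatorname{dist}$ gives the first claim. For the second, take $u=y$ and use Lemma 2.2(ii). ∎

## 3. Main results

We first state the problem precisely. We then prove the lower bounds, and finally give algorithms that attain them.

Let $E_2$ be smooth, strictly convex, and reflexive. An *instance* is a pair $(L,U)$ such that

- $L:E_1\to E_2$ is linear and $\|L\|\le1$;
- $U:E_2\to E_2$ is quasi-$\varphi$-nonexpansive;
- $Lx^*\in F(U)$ for some $x^*\in B_{E_1}$.

An *$\varepsilon$-solution* is a point
$$x\in B_{E_1}\quad\text{with}\quad\|Lx-ULx\|\le\varepsilon .$$

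A *method* is a deterministic procedure that knows $E_1$, $E_2$, and $\varepsilon$, and learns about the instance only through calls. An *operator call* returns $Lx$ or $L^*\lambda$, and a *mapping call* returns $Uu$. The arguments and the output may be arbitrary functions of earlier answers, and all other computation is free. The method has *budget $(N,M)$* if, on every instance, it returns an $\varepsilon$-solution after at most $N$ operator calls and $M$ mapping calls. Here $N$ and $M$ are finite.

An instance is *regular* if $U=S\Pi_Q$, where $Q$ is compact and convex, $S:Q\to Q$ is continuous and quasi-$\varphi$-nonexpansive with a unique fixed point, and $I-U$ is demiclosed at zero.

### 3.1. The lower bounds

The construction uses the fact that $\varphi$ charges displacements in different directions at different powers. For $p<2$, deleting an error of size $\delta$ from unused coordinates lowers $\varphi$ by about $\delta^p$. A quasi-$\varphi$-nonexpansive mapping may spend this gain on an uninformative displacement of size $\delta^{p/2}$. We use this to force a method to solve about $\varepsilon^{-2}$ linear systems in succession, each to accuracy $\varepsilon^{2/p}$. For $p>2$, the two kinds of direction exchange roles.

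Fix integers $K,m\ge1$ and put $\alpha=1/(4\sqrt K)$. Fix an integer $n\ge0$ with
$$n\le\alpha^{1-2/p}\ \text{ if }p<2,\qquad n=0\ \text{ if }p\ge2. \tag{3.1}$$
Let $D=1+K(n+1)$, and divide $2,\dots,D$ into $K$ consecutive blocks of length $n+1$. The first index of a block is its *head*, and the others are *tail* indices. Set
$$\xi_1=\tfrac14,\qquad \xi_i=\alpha\ \text{ for heads},\qquad \xi_i=\alpha/\sqrt n\ \text{ for tail indices}.$$
Then $\sum\xi_i^2\le3/16<1/4$. Choose $b_1,\dots,b_m>0$ with $\sum b_l^2=1$ and $b_1\ge1/2$.

Let $H=\ell_2^d$, with norm $|\cdot|$ and $d>Dm$, and let $X=H\oplus_pH$. Fix a unit vector $e_0\in H$. A *frame* consists of three families in $e_0^\perp$,
$$(e_i)_{1\le i\le D},\qquad (f_{i,l})_{1\le i\le D,\ 1\le l\le m},\qquad (g_i)_{1\le i\le D},$$
each of which is orthonormal.

**The linear operator.** Writing $v_i=\langle v,e_i\rangle$, define $L_0:H\to X$ by
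$$L_0v=\frac14\Big(\sum_{i,l}b_lv_if_{i,l},\ \sum_{i\text{ tail}}\Big(v_i-\frac{\xi_i}{\xi_{i-1}}v_{i-1}\Big)g_i\Big). \tag{3.2}$$
Since $\xi_i\le\xi_{i-1}$ for tail indices, $\|L_0\|\le3/4$. For $v^*=\sum\xi_ie_i$, we have
$$L_0v^*=y^*:=(h^*,0),\qquad h^*=\tfrac14\sum_{i,l}b_l\xi_if_{i,l}.$$

**The mapping.** For $y=(h,w)\in X$, let $\pi(y)$ be the first component of $Jy$. Thus $\pi(y)=\|y\|^{2-p}|h|^{p-2}h$, with $\pi(y)=0$ if $h=0$. Put $\rho(y)=\|y\|^2-|\pi(y)|^2$. Then
$$\varphi(y^*,y)=|h^*-\pi(y)|^2+\rho(y). \tag{3.3}$$
For $y\ne0$, we have $\rho(y)=\|y\|^2\big(1-(1-|w|^p/\|y\|^p)^{2/p'}\big)$, and therefore
$$\tfrac1{p'}\|y\|^{2-p}|w|^p\le\rho(y)\le2\|y\|^{2-p}|w|^p. \tag{3.4}$$

List the $f_{i,l}$ lexicographically as $f^1,\dots,f^{Dm}$. Let $P_0,P_1,\dots,P_{Dm}$ be the orthogonal projections onto the lines spanned by $e_0,f^1,\dots,f^{Dm}$, and let $P_{Dm+1}=I-\sum_{j\le Dm}P_j$. With $\chi(s)=\min\{1,\max\{0,2s\}\}$, define for $a\in H$
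$$\theta_0(a)=\theta_1(a)=1,\qquad\theta_{j+1}(a)=\chi\Big(\frac{\langle a,f^j\rangle}{\langle h^*,f^j\rangle}\Big)\quad(1\le j\le Dm),$$
$$Ra=a+\sum_{j=0}^{Dm+1}\theta_j(a)P_j(h^*-a).$$
Note that $Ra\perp e_0$. For $y\in X$ and $a=\pi(y)$, put
$$\Delta=\big(\rho(y)+|Ra-a|^2\big)^{1/2},\qquad t=\tfrac12\big(1-\theta_{Dm+1}(a)\big)\Delta,$$
and define
$$U_0y=\begin{cases}(Ra+te_0,\,0),&p<2,\\ J^{-1}(Ra,\,\zeta e_0),&p\ge2.\end{cases} \tag{3.5}$$
Here $\zeta\ge0$ is determined by $\|(Ra,\zeta e_0)\|_{X^*}^2=|Ra|^2+t^2$.

**Lemma 3.1** *The mapping $U_0$ is continuous, equals $y^*$ near $y^*$, and maps $B_X$ into $3B_X$. Moreover, $\varphi(y^*,U_0y)<\varphi(y^*,y)$ for all $y\ne y^*$.*

**Proof** Continuity is clear from the definitions. Near $y^*$, all the weights $\theta_j$ equal 1, so $Ra=h^*$, $t=0$, and $U_0y=y^*$.

In both cases of (3.5), formula (3.3) gives $\varphi(y^*,U_0y)=|h^*-Ra|^2+t^2$. Since $(1-\theta_j)^2+\theta_j^2\le1$, we have
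$$|h^*-Ra|^2+|Ra-a|^2\le|h^*-a|^2.$$
Consequently,
$$\varphi(y^*,U_0y)\le\varphi(y^*,y)-\Delta^2+t^2\le\varphi(y^*,y)-\tfrac34\Delta^2 .$$
If $\Delta=0$, then $Ra=a$, and induction on $j$ gives $\theta_j(a)=1$ and $P_ja=P_jh^*$ for every $j$. Thus $a=h^*$ and $\rho(y)=0$, so $y=y^*$ by (3.3).

Finally, (2.1) gives $\|U_0y\|\le2\|y^*\|+\|y\|\le3$ for $y\in B_X$. ∎

We also need a variant with a fixed operator. In it, $n=0$, $m=1$, $f_{i,1}=e_i$, and $L_0$ is replaced by
$$L_1v=\tfrac14(v-P_0v,\,0).$$
This operator does not depend on the frame, and $L_1v^*=y^*$.

**Lemma 3.2** *Put*
$$\varepsilon_K=\begin{cases}2^{-14}(p'K)^{-1/2},&p<2,\\ \frac1{32}(128K)^{-1/p},&p\ge2.\end{cases}$$
*If $|v|\le1$, $v_D=0$, and $y=L_0v$, then $\|y-U_0y\|\ge\varepsilon_K$. The same holds for $y=L_1v$ in the variant.*

**Proof** Write $y=(h,w)$ and $a=\pi(y)=\tau h$ with $\tau\ge0$. Put $s_i=\tau v_i/\xi_i$. For either operator,
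$$\langle a,f_{i,l}\rangle=s_i\langle h^*,f_{i,l}\rangle .$$
Let $\gamma=2^{-11}(p')^{-1/2}$ if $p<2$, and $\gamma=1/32$ if $p\ge2$. We claim that $\Delta>\gamma\alpha$. Suppose not.

If $i=1$, or if $i$ is a head and $s_{i-1}\ge1/2$, then the weight attached to $f_{i,1}$ in $Ra$ equals 1. Hence
$$\frac\alpha{32}\ge|Ra-a|\ge\frac14b_1\xi_i|1-s_i|\ge\frac\alpha8|1-s_i|,\qquad\text{so}\quad s_i\ge\frac34 . \tag{3.6}$$

Suppose that there are tail indices, so that $p<2$. Since $s_1\ge3/4$, we have $1\ge\|y\|\ge|a|\ge1/64$. By (3.4),
$$\big(|w|/\|y\|\big)^p\le2^{12}p'\Delta^2\le(\alpha/32)^2 .$$
Thus $|w|\le|w|/\|y\|\le\alpha^{2/p}/32$. In particular, $|h|\ge\|y\|/2$ and $\tau=|a|/|h|\le2$. For a tail index $i$, formula (3.2) gives
$$s_i-s_{i-1}=\frac{4\tau\sqrt n}{\alpha}\langle w,g_i\rangle.$$
Sum over the tail indices of one block. The Cauchy–Schwarz inequality and (3.1) yield
$$\sum|s_i-s_{i-1}|\le\frac{8n}\alpha|w|\le\frac14n\alpha^{2/p-1}\le\frac14 . \tag{3.7}$$

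By (3.6), and by (3.7) when there are tails, induction over the blocks gives $s_i\ge1/2$ for all $i$. This contradicts $s_D=0$ and proves the claim.

Since $s_D=0$, we have $\theta_{Dm+1}(a)=0$, so $t\ge\gamma\alpha/2$. If $p<2$, the first component of $U_0y-y$ has $e_0$-coordinate $t$, and $\gamma\alpha/2=\varepsilon_K$.

If $p\ge2$, then $w=0$. Write $U_0y=(h',w')$. We have $\|U_0y\|\ge|Ra|\ge\langle h^*,f^1\rangle\ge1/32$, so (3.4) gives
$$2^{-16}K^{-1}\le t^2=\rho(U_0y)\le2\cdot32^{p-2}|w'|^p .$$
Therefore $\|y-U_0y\|\ge|w'|\ge\varepsilon_K$. ∎

**Lemma 3.3** *Let $E_1$ be infinite-dimensional and let $\ell_p$ be finitely representable in $E_2$. There are a linear contraction $A:E_1\to H$, a linear map $\iota:X\to E_2$ with $\|y\|\le\|\iota y\|\le\frac43\|y\|$, and a retraction $\Pi$ of $E_2$ onto $\iota B_X$, all independent of the frame, such that*
$$L=\iota L_0A,\qquad U=\iota U_0\iota^{-1}\Pi$$
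*form a regular instance for every frame. The same holds for the variant.*

**Proof** Take $A$ from Lemma 2.3(i). Then $v^*=Ax^*$ for some $x^*\in B_{E_1}$.

By Lemma 3.1 and compactness, there is $\gamma_0>0$ such that every $y\in B_X$ satisfies
$$U_0y=y^*\qquad\text{or}\qquad\varphi(y^*,U_0y)\le\varphi(y^*,y)-\gamma_0 .$$
The mappings $U_0$ for different frames are conjugate under linear isometries of $X$, so one $\gamma_0$ serves for all frames.

Lemma 2.3(ii) provides embeddings with $\|y\|\le\|\iota y\|\le(1+\kappa)\|y\|$ for every $\kappa>0$. As $\kappa\to0$, the differentiable convex functions $\|\iota y\|^2$ converge to $\|y\|^2$. Their gradients therefore converge uniformly on bounded sets [17, Theorem 25.7]. Choose $\kappa\le1/3$ so small that
$$|\varphi(\iota z,\iota y)-\varphi(z,y)|<\gamma_0/2\qquad(y,z\in3B_X).$$
Then $\|L\|\le1$, and in both alternatives above,
$$\varphi(\iota y^*,\iota U_0y)<\varphi(\iota y^*,\iota y)\qquad(y\in B_X,\ y\ne y^*). \tag{3.8}$$

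Put $Q=\iota(3B_X)$ and $\Pi=\Pi_{\iota B_X}\Pi_Q$. Lemma 2.1 and (3.8) give
$$\varphi(\iota y^*,Uu)\le\varphi(\iota y^*,\Pi u)\le\varphi(\iota y^*,u).$$
The first inequality is strict unless $\Pi u=\iota y^*$, in which case $Uu=\iota y^*$. Hence $F(U)=\{\iota y^*\}=\{Lx^*\}$, and $U$ is quasi-$\varphi$-nonexpansive. Also $U=S\Pi_Q$, where $S=U|_Q$ maps $Q$ into $Q$.

The generalized projection onto a compact convex set is continuous. Indeed, if $u^k\to u$, then $Ju^k\rightharpoonup Ju$. The functions $\|z\|^2-2\langle z,Ju^k\rangle$ then converge uniformly on that set, and their minimizers converge to the unique minimizer of the limit. Thus $U$ is continuous.

Finally, if $u^k\rightharpoonup u$ and $u^k-Uu^k\to0$, then compactness of $Q$ gives $u^k\to u$, so $u=Uu$. ∎

**Theorem 3.4** *Let $1<p<\infty$, let $E_1$ be an infinite-dimensional Banach space, and let $E_2$ be a smooth, strictly convex, and reflexive space in which $\ell_p$ is finitely representable. There are $c,\varepsilon_0>0$, depending only on $p$, such that every deterministic method with budget $(N,M)$ at accuracy $\varepsilon\le\varepsilon_0$ satisfies*
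$$N\ge c\,\varepsilon^{-\max\{p,\,1+2/p\}},\qquad M\ge c\,\varepsilon^{-\max\{p,2\}} . \tag{3.9}$$
*If $p\ge2$, then for every $\varepsilon>0$,*
$$\min\{N,M\}\ge\tfrac1{128}(32\varepsilon)^{-p}-1. \tag{3.10}$$
*These bounds hold even if the method is required to work only on regular instances.*

**Proof** We use the resisting oracle technique of [13, 14]. Let $K\ge1$ satisfy $\varepsilon_K>\varepsilon$, and let $n$ be the largest integer allowed by (3.1). Take $m=M+1$ and $d=Dm+2(N+M)+2$, and fix $A,\iota,\Pi$ by Lemma 3.3. Suppose that $N<D$. We choose the frame while the method runs.

When the method asks for $Lx$, we record the vector $Ax$. When it asks for $L^*\lambda$, we record both components of $\iota^*\lambda$. When it asks for $Uu$, we record $\pi(\iota^{-1}\Pi u)$. Whenever we fix a frame vector, we choose it orthogonal to $e_0$, to the earlier members of its family, and to all vectors recorded so far, including those of the current call. The value of $d$ leaves room for this.

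Call $e_i,g_i,f_{i,1},\dots,f_{i,m}$ the vectors of *level* $i$. We follow two rules.

- At the $j$th operator call, fix all remaining vectors of level $j$.
- At a mapping call made after exactly $j$ operator calls, fix the first unfixed vector among $f_{j+1,1},\dots,f_{j+1,m}$. There is one, because $j<D$ and $M<m$.

We check that each answer depends only on vectors already fixed.

If the $j$th operator call asks for $Lx$, then $Ax\perp e_i$ for all $i\ge j$. By (3.2), the answer involves only levels up to $j$. If it asks for $L^*\lambda$, both components of $\iota^*\lambda$ are orthogonal to all vectors of level greater than $j$. Again $L_0^*\iota^*\lambda$ involves only levels up to $j$.

If a mapping call fixes $f^k$, its recorded vector $a$ is orthogonal to $f^k,f^{k+1},\dots$. Hence $\theta_j(a)=0$ for all $j>k$. The numbers $\langle h^*,f^j\rangle$ do not depend on the frame, so the answer depends only on $f^1,\dots,f^k$.

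Every partial run is therefore a run on a regular instance, and the method stops within its budget. Let $x\in B_{E_1}$ be its output. Record $Ax$ and complete the frame. Since $N<D$, the vector $e_D$ is fixed only now, so $\langle Ax,e_D\rangle=0$. As $Lx\in\iota B_X$, Lemma 3.2 gives
$$\|Lx-ULx\|\ge\varepsilon_K>\varepsilon,$$
a contradiction. Thus $N\ge D\ge K+1$. For $p<2$, we obtain more:
$$N\ge K(n+1)\ge K\alpha^{1-2/p}\ge K^{1/2+1/p}.$$

For the bound on $M$, use the variant, in which operator calls reveal nothing about the frame. Fix $e_j=f^j$ at the $j$th mapping call. If $M<K+1$, the last vector is fixed after the output, and we reach the same contradiction. Thus $M\ge K+1$.

Now take the largest $K$ with $\varepsilon_K>\varepsilon$. For small $\varepsilon$, it satisfies $K\ge c\,\varepsilon^{-\max\{p,2\}}$, which proves (3.9). For $p\ge2$, it satisfies $K+1\ge(32\varepsilon)^{-p}/128$, which proves (3.10). If no such $K\ge1$ exists, (3.10) is trivial. ∎

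### 3.2. Algorithms attaining the bounds

In this subsection, $E_1$ is 2-uniformly convex, $E_2=L_p$, and $0<\varepsilon\le1$. For $u\in E_2$, we use the set
$$W(u)=\{z\in E_2:\varphi(z,Uu)\le\varphi(z,u)\}$$
from the hybrid method [12]. It contains $F(U)$ and is defined by one affine inequality, with normal $Ju-JUu$.

**Lemma 3.5** *There is $c_0>0$ such that, if $u\in B_{E_2}$ and $\|u-Uu\|>\varepsilon$, then $\varphi(z,u)>c_0\varepsilon^{\max\{p,2\}}$ for all $z\in W(u)\cap B_{E_2}$.*

**Proof** For such $z$, (2.1) gives $\|Uu\|\le3$. One of $\|z-u\|$ and $\|z-Uu\|$ exceeds $\varepsilon/2$. Since $\varphi(z,u)\ge\varphi(z,Uu)$, Lemma 2.2(ii) gives the result in either case. ∎

For $p\ge2$, the shrinking projection scheme of [21] is enough.

**Proposition 3.6** *Let $\Omega_0=B_{E_1}$, let $x^k$ be the point of least norm in $\Omega_k$, and put*
$$\Omega_{k+1}=\{x\in\Omega_k:Lx\in W(Lx^k)\}.$$
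*Each step uses one call to each of $L$, $U$, and $L^*$. An $\varepsilon$-solution is reached within $C\varepsilon^{-p}$ steps if $p\ge2$, and within $C\varepsilon^{-4/p}$ steps if $p<2$.*

**Proof** Every $\Omega_k$ contains $x^*$. The new constraint is determined by $u=Lx^k$, $Uu$, and $L^*(Ju-JUu)$. The midpoint of $x^k$ and $x^{k+1}$ lies in $\Omega_k$, so Lemma 2.2(i) gives
$$2c\|x^{k+1}-x^k\|^2\le\|x^{k+1}\|^2-\|x^k\|^2 .$$
Hence $\sum_k\|x^{k+1}-x^k\|^2\le C$. If $x^k$ is not an $\varepsilon$-solution, Lemmas 3.5 and 2.2(ii) give
$$c_0\varepsilon^{\max\{p,2\}}<\varphi(Lx^{k+1},Lx^k)\le C\|x^{k+1}-x^k\|^{\min\{p,2\}} .$$
The stated bounds follow. ∎

For $p<2$, we have $4/p>1+2/p$, so a faster method is needed. It uses the following selection rule. The combination of minimax arguments with the UMD inequality is familiar from online learning; see Foster et al. [9].

**Lemma 3.7** *Let $Y$ be a UMD space with constant $\beta$, and let $T\ge2$. There is a rule that assigns a point $z^t\in Z_t$ to each sequence $Z_1\supset\dots\supset Z_t$, $t\le T$, of nonempty bounded closed convex subsets of $Y$, such that along every sequence of length $T$,*
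$$\mathbb E_\sigma\Big\|\sum_{t=2}^T\sigma_t(z^t-z^{t-1})\Big\|^2\le\beta^2(\operatorname{diam}Z_1)^2 . \tag{3.11}$$
*Here the $\sigma_t$ are independent uniform signs.*

**Proof** The set of all rules is a product of weakly compact convex sets, with one factor for each sequence $(Z_1,\dots,Z_t)$. It is compact in the product of the weak topologies. For a sequence $\omega$ of length $T$, let $F_\omega$ be the left side of (3.11) minus the right side. This is a convex, lower semicontinuous function of the rule.

By Lemma 2.4, it suffices to find, for each finitely supported distribution of $\omega$, a rule with $\mathbb E_\omega F_\omega\le0$. Choose a point $z(\omega)$ in the last set of each $\omega$ in the support. On histories of positive probability, put
$$z^t=\mathbb E\,[\,z(\omega)\mid Z_1,\dots,Z_t\,],$$
and define the rule arbitrarily elsewhere. Since the sets are convex and nested, $z^t\in Z_t$. The sequence $(z^t)$ is a martingale, so
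$$\mathbb E_\omega\mathbb E_\sigma\Big\|\sum_{t=2}^T\sigma_t(z^t-z^{t-1})\Big\|^2\le\beta^2\,\mathbb E_\omega\|z^T-z^1\|^2\le\beta^2\,\mathbb E_\omega(\operatorname{diam}Z_1)^2 .$$
This is the required inequality. ∎

Let $1<p<2$ and assume that $E_1$ is also UMD. Give $Y=E_1\times E_2$ the norm $\|x\|+\|y\|$, and put
$$\Phi(x,y)=\|x\|^2+\|y\|^p .$$
The following algorithm works through the level sets of $\Phi$, in the spirit of level methods [11].

**Algorithm 3.8.** Put $\eta=c_0\varepsilon^2/(2C_0)$ and $\delta=\eta^{1/p}$. Fix the rules of Lemma 3.7 for $Y$ and for $E_2^*$, with the horizon $T$ given in (3.13) below. Start with $\Omega=B_{E_1}\times B_{E_2}$ and $k=t=1$.

**Step I:** Let $Z_t=\{z\in\Omega:\Phi(z)\le k\eta\}$. If $Z_t=\emptyset$, set $k:=k+1$, $t:=1$, and repeat Step I.

**Step II:** Apply the rule to $Z_1,\dots,Z_t$ to obtain $z^t=(x^t,y^t)$. Call $L$ and put $r^t=Lx^t-y^t$.

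**Step III:** If every convex combination of $r^1,\dots,r^t$ has norm greater than $\delta$, go to Step IV. Otherwise, choose a convex combination $(x,y)$ of $z^1,\dots,z^t$ with $\|Lx-y\|\le\delta$. The point $u=Lx$ is known by linearity. Call $U$ at $u$.

- If $\|u-Uu\|\le\varepsilon$, return $x$.
- Otherwise, replace $\Omega$ by $\Omega\cap(E_1\times W(u))$, set $k:=k+1$, $t:=1$, and go to Step I.

**Step IV:** Let
$$\Lambda_t=\{\lambda\in B_{E_2^*}:\langle r^j,\lambda\rangle\ge\delta\ \text{ for }j=1,\dots,t\}.$$
Apply the rule to $\Lambda_1,\dots,\Lambda_t$ to obtain $\lambda^t$. Call $L^*$ and replace $\Omega$ by
$$\{(x,y)\in\Omega:\langle x,L^*\lambda^t\rangle=\langle y,\lambda^t\rangle\}.$$
Set $t:=t+1$ and go to Step I.

**Proposition 3.9** *Let $1<p<2$, $E_2=L_p$, and let $E_1$ be 2-uniformly convex and UMD. Algorithm 3.8 is well defined and returns an $\varepsilon$-solution after at most $C\varepsilon^{-1-2/p}$ operator calls and $C\varepsilon^{-2}$ mapping calls.*

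**Proof** Call the part of the run with a given value of $k$ a *phase*. The set $\Omega$ is always closed and convex, and it contains $(x^*,Lx^*)$. Within a phase, the sets $Z_t$ decrease, and so do the sets $\Lambda_t$. When Step IV is reached, $\Lambda_t$ is nonempty by the separation theorem.

*The number of phases.* We show by induction that $\Phi\ge(k-1)\eta$ on $\Omega$ at the start of phase $k$. This is clear for $k=1$. Assume it for $k$.

If $(x,y)$ and $(x',y')$ lie in $Z_1$, then $\Phi$ is at most $k\eta$ at both points and at least $(k-1)\eta$ at their midpoint. Lemma 2.2(i) gives $c\|x-x'\|^2+G(y,y')\le\eta$. With Lemma 2.5, we obtain
$$G(y,y')\le\eta,\qquad\operatorname{diam}Z_1\le C_1\sqrt\eta, \tag{3.12}$$
where $C_1$ depends only on the spaces.

If the phase ends in Step I, then $\Phi>k\eta$ on $\Omega$. Suppose that it ends in Step III without an output. The point $(x,y)$ chosen there lies in $Z_1$. For every $(x',y')\in Z_1$, Lemma 2.5 gives
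$$\varphi(y',u)\le C_0(\eta+\delta^p)=c_0\varepsilon^2 .$$
By Lemma 3.5, $y'\notin W(u)$. The new constraint therefore removes all of $Z_1$, and again $\Phi>k\eta$ on $\Omega$. This completes the induction.

Since $\Phi(x^*,Lx^*)\le2$, there are at most $1+2/\eta$ phases.

*The length of a phase.* Let $\beta_1$ and $\beta_2$ be the UMD constants of $Y$ and $E_2^*$, and set
$$T=\big\lceil2\beta_1\beta_2C_1\sqrt\eta/\delta\big\rceil+3 . \tag{3.13}$$
Suppose that Step IV is executed $T$ times in one phase. The constraints added there give $\langle r^j,\lambda^i\rangle=0$ for $j>i$, while $\langle r^t,\lambda^t\rangle\ge\delta$. Thus, for $2\le t\le T-1$,
$$\langle r^t-r^{t+1},\lambda^t-\lambda^{t-1}\rangle=\langle r^t,\lambda^t\rangle\ge\delta .$$
The map $(x,y)\mapsto Lx-y$ has norm at most 1. By Jensen's inequality, omitting terms does not increase the left side of (3.11). The Cauchy–Schwarz inequality, (3.11), and (3.12) now give
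$$\begin{aligned}(T-2)\delta&\le\mathbb E_\sigma\Big\langle\sum_{t=2}^{T-1}\sigma_t(r^t-r^{t+1}),\ \sum_{t=2}^{T-1}\sigma_t(\lambda^t-\lambda^{t-1})\Big\rangle\\&\le\beta_1\operatorname{diam}Z_1\cdot\beta_2\operatorname{diam}\Lambda_1\le2\beta_1\beta_2C_1\sqrt\eta .\end{aligned}$$
This contradicts (3.13). Hence $t\le T$ throughout, and the rules are never used beyond their horizon.

Each phase makes at most $2T\le C\eta^{1/2-1/p}$ operator calls and at most one mapping call. Since $\eta$ is a constant multiple of $\varepsilon^2$, the stated totals follow. ∎

We can now state the main theorem.

**Theorem 3.10** *Let $1<p<\infty$, let $E_2$ be an infinite-dimensional $L_p$ space, and let $E_1$ be an infinite-dimensional 2-uniformly convex Banach space. If $p<2$, assume also that $E_1$ is UMD. Put*
$$N_\varepsilon=\varepsilon^{-\max\{p,\,1+2/p\}},\qquad M_\varepsilon=\varepsilon^{-\max\{p,2\}} .$$
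*There are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$:*

*(i) some deterministic method has budget $(CN_\varepsilon,CM_\varepsilon)$;*

*(ii) every deterministic method with budget $(N,M)$ satisfies both $N\ge cN_\varepsilon$ and $M\ge cM_\varepsilon$, even if it is required to work only on regular instances.*

**Proof** Part (i) is Proposition 3.6 for $p\ge2$ and Proposition 3.9 for $p<2$. Part (ii) is Theorem 3.4. ∎

**Remark 3.11** Let $E_1=\ell_2$ and $E_2=\ell_p$ with $1<p<\infty$ and $p\ne2$. No deterministic replacement for (1.1) that uses a bounded number of calls can satisfy (1.2) with one constant $c>0$ on all regular instances. Otherwise, we could iterate it from $0$, project onto $B_{E_1}$ after each step, and test the residual. This would find an $\varepsilon$-solution with $O(\varepsilon^{-2})$ calls, contrary to Theorem 3.4.

## 4. Examples

The first example shows where the argument for (1.2) in [15] breaks down. The second shows that the assumptions made there on $E_2$ allow no uniform bound at all.

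**Example 4.1** Let $E_1=\mathbb R$, with constraint set $[-1,1]$. Let $E_2=\ell_3^2$ and $Lx=(x,4x)$, and let $Q$ be the segment joining $(3,3)$ to $(-1,-4)$. In the problem of [15], take all equilibrium data to be zero and both mappings to be identities. Then $U=\Pi_Q$, and the only solution is $x^*=-1$. We have
$$J(1,4)=65^{-1/3}(1,16),\qquad J(3,3)=54^{-1/3}(9,9).$$
Since $116\cdot65^{-1/3}>99\cdot54^{-1/3}$, Lemma 2.1 gives $\Pi_Q(1,4)=(3,3)$. At $v=1$, it follows that
$$L^*J(U-I)Lv=L^*J(2,-1)=9^{-1/3}\langle(1,4),(4,-1)\rangle=0 .$$
With starting point and anchor equal to 1, the algorithm of [15] therefore stays at 1 for every choice of its parameters. Thus (1.2) and [15, Theorem 3.7] fail as stated. The proof there treats $\langle Lx^*-ULv,\,J(ULv-Lv)\rangle$ as nonnegative, but here it equals $-9^{2/3}$.

**Example 4.2** Let $E_1$ be any infinite-dimensional Banach space, and let
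$$E_2=\Big(\bigoplus_{k\ge2}\ell_k^k\Big)_{\ell_2}.$$
This space is smooth, strictly convex, and reflexive. It contains $\ell_\infty^k$ with distortion at most $k^{1/k}\to1$, so every $\ell_p$ is finitely representable in it. For $\varepsilon<1/32$, the right side of (3.10) tends to infinity with $p$. Hence no deterministic method has a finite budget at such an accuracy, even on regular instances.

## 5. Conclusion

We determined the deterministic evaluation cost of a split constraint given by a quasi-$\varphi$-nonexpansive mapping on an infinite-dimensional $L_p$ space. The exponents are $\max\{p,1+2/p\}$ for the linear operator and $\max\{p,2\}$ for the mapping. The lower bounds hold for every infinite-dimensional domain space. They are attained for 2-uniformly convex domains, with the UMD property added when $p<2$.

The selection rule in Algorithm 3.8 is obtained by compactness, so our upper bound for $p<2$ counts evaluations and does not bound arithmetic work. For $p<2$ and a 2-uniformly convex domain that is not UMD, our results place the operator exponent between $1+2/p$ and $4/p$. Randomized methods are not treated here.
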